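\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Lem}{Lemma}
\newtheorem{Theo}{Theorem}
\newtheorem{Coro}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{Minimax exponents for nonparametric estimation of divergence measures with an irregular reference density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be an unknown $s$-H\"older density on $\R^d$, $g$ a known density, and $0<\alpha<1$. Dhaker, Ngom, Mendy and Deme estimated $\int f^\alpha g^{1-\alpha}$ with no smoothness or support condition on $g$, requiring instead that $\int g^{1-\alpha}$ be finite. We show that, under a bound on this integral, the minimax rate is $n^{-\alpha\theta}+n^{-1/2}$ up to logarithmic factors. For $s\le2$ the exponent is $\theta=s/(s+d)$. For $s>2$ it is smaller: $\theta=3s/(4s+1)$ if $d=1$, and $\theta=2s/(3s+2d-2)$ if $d\ge2$. The lower bound holds for a single reference, the uniform density on an unbounded open set. For this reference, no amount of smoothness allows root-$n$ estimation of the Hellinger divergence. The lower bound also limits almost sure rates and $100\%$ certainty intervals.
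\end{abstract}

\tableofcontents

\section{Introduction}

The R\'enyi, Tsallis, Hellinger and Bhattacharyya divergences measure how far an unknown density $f$ lies from a reference density $g$. They are used in testing and in classification, and each is a function of an integral $\int f^\alpha g^{1-\alpha}$.

Dhaker, Ngom, Mendy and Deme \cite{DNMD} estimate this integral, for known $g$ and $0<\alpha<1$, by plugging in a thresholded kernel estimator of $f$. Their first theorem concerns Lipschitz densities on $\R^d$. If their bandwidth is read as the volume of the kernel window, as in the result of \cite{EM} that they use, its best almost sure rate is $(\log n/n)^{\alpha/(d+2)}$. The setting is unusually general. The density $f$ may vanish and may have arbitrary tails, and $g$ enters the bound only through $\int g^{1-\alpha}$.

Optimal rates are known in more restrictive settings. For densities on a cube that are bounded away from zero, the benchmark is $n^{-4s/(4s+d)}+n^{-1/2}$; see Birg\'e and Massart \cite{BM} and, for divergences, Krishnamurthy et al.\ \cite{KKPW}. The closest work on vanishing densities is that of Han, Jiao, Weissman and Wu \cite{HJWW}. They obtain the rate $(n\log n)^{-s/(s+d)}+n^{-1/2}$ for entropy over Lipschitz balls with $s\le2$. Their lower bound holds for all $s$, and they leave the upper bound for $s>2$ open. The same threshold appears in pointwise estimation at low density \cite{PR} and in the regularity of roots of nonnegative functions \cite{RS}. For testing against a known density on $\R^d$, Chhor and Carpentier \cite{CC} treat high smoothness under an extra flatness condition on the densities.

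The purpose of this paper is to find the best exponent available under the integrability condition of \cite{DNMD}, for every smoothness and dimension. By analogy with \cite{HJWW} one expects $n^{-\alpha s/(s+d)}+n^{-1/2}$. Up to logarithms, we show that this is correct for $s\le2$, and attainable for all $s$ when $g$ has compact support. Over general $g$, the exponent $s/(s+d)$ must be replaced by a smaller one as soon as $s>2$. The reason is that $f$ can then have narrow quadratic valleys, at the bottom of which its value is poorly determined. There is room in $\R^d$ for many valleys, and $g$ can concentrate on them. The matching upper bound rests on a geometric inequality which limits the number and narrowness of the valleys. Our upper and lower bounds differ by a power of $\log n$, which we do not determine.

Section 2 defines the divergences and the estimator. Section 3 states the results, Section 4 lists remaining questions, and Section 5 contains the proofs.

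\section{Divergence Measures and Estimation}

Fix $d\ge1$ and $0<\alpha<1$. For probability densities $f,g$ on $\R^d$, put
\[
\D_\alpha(f,g)=\int f^\alpha g^{1-\alpha}\in[0,1],\qquad
\D^T_\alpha=\frac{\D_\alpha-1}{\alpha-1},\qquad
\D^R_\alpha=\frac{\log\D_\alpha}{\alpha-1}.
\]
The last two are the Tsallis and R\'enyi divergences. The Hellinger divergence is $1-\D_{1/2}$. We observe independent $X_1,\dots,X_n$ with density $f$, and $g$ is known.

For $s>0$, let $\ell=\lceil s\rceil-1$ and
\[
[u]_s=\sup_{x\ne y}\frac{|\nabla^\ell u(x)-\nabla^\ell u(y)|}{|x-y|^{s-\ell}},
\]
where derivatives are measured in operator norm. Fix $L>0$ and $M\ge1$. We write $\mathcal F$ and $\mathcal G$ for the classes of probability densities satisfying, respectively,

\medskip
(\textbf{F.1}) $[f]_s\le L$;

\smallskip
(\textbf{G.1}) $\int g^{1-\alpha}\le M$.
\medskip

\noindent Throughout,
\[
k=\min(d,2),\qquad \nu=\frac{k}{k+2}\cdot\frac{(s-2)_+}{s},\qquad \theta=\Big(1+\frac ds+\nu\Big)^{-1}.
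\]
That is,
\begin{equation}\label{theta}
\theta=\begin{cases}
s/(s+d),& s\le2,\\
3s/(4s+1),& s>2,\ d=1,\\
2s/(3s+2d-2),& s>2,\ d\ge2.
\end{cases}
\end{equation}

The estimator is built in two steps. The first is a minimum distance estimator of $f$, in the spirit of Yatracos \cite{Y}. Let $\mathcal S$ be the class of sets $\{Q_1>0,\dots,Q_N>0\}$, where the $Q_i$ are polynomials of degree at most $N$. The integer $N=N(s,d)$ is specified in Section 3. Let $\mathcal S_0$ be the subclass with rational coefficients. For finite measures, set
\[
\Delta(\mu,\mu')=\sup_{S\in\mathcal S_0}\big|\sqrt{\mu(S)}-\sqrt{\mu'(S)}\big|.
\]
We identify nonnegative integrable functions with measures. For two such functions the supremum may be taken over $\mathcal S$, by dominated convergence.

Let $\mu_n$ be the empirical measure of the first $n_1=\lfloor n/2\rfloor$ observations. Fix an $L^1$-dense sequence in $\mathcal F$, and let $\widehat f$ be its first term with
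\[
\Delta(\mu_n,\widehat f)\le\inf_{f'\in\mathcal F}\Delta(\mu_n,f')+n^{-1/2}.
\]

The second step is a first-order correction of the plug-in estimator, as in \cite{KKPW}, applied after raising $\widehat f$ by a floor that depends on $g$. For $\gamma_n>0$, put
\[
\widetilde f=\widehat f+\gamma_n(1+g),\qquad \psi=(g/\widetilde f)^{1-\alpha}.
\]
Define $\widehat\D_\alpha$ as the projection onto $[0,1]$ of
\begin{equation}\label{est}
\frac{\alpha}{n-n_1}\sum_{i>n_1}\psi(X_i)+(1-\alpha)\int\widetilde f^{\alpha}g^{1-\alpha}.
\end{equation}

\section{Main Results}

We begin with two deterministic lemmas. They describe where two smooth functions that are close for $\Delta$ can differ.

Write $y=(y_1,y')\in\R\times\R^{d-1}$. A \emph{tube at $x$ of width $r\in(0,1]$} is a set which, in some orthonormal coordinates centred at $x$, has the form
\[
W=\{y:\ y'\in(-1,1)^{d-1},\ |y_1-\pi(y')|<r\}.
\]
Here $\pi$ is a polynomial of degree at most $N_0$, with $\pi(0)=0$ and $|\pi|\le20d$ on $(-1,1)^{d-1}$. For $d=1$, a tube is the interval $(x-r,x+r)$. The integer $N_0=N_0(s,d)$ is chosen in the proof of Lemma \ref{geo}, and we take $N=\max(N_0,\ell,2d+2)$. For a continuous $u\ge0$, define
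\[
\kappa_u(x)=\inf_W\frac{1+\sup_Wu}{r\,(1+u(x))},
\]
the infimum being over all tubes at $x$. Let $\cN(Y)$ be the least number of open unit balls that cover a set $Y$.

\begin{Lem}\label{stab}
Let $u,v\ge0$ be integrable, with $[u]_s,[v]_s\le1$ and $\Delta(u,v)^2\le1/t$. Put $e=(\sqrt u-\sqrt v)^2$. There are constants $K,C$, depending only on $s,d$, such that
\begin{itemize}
\item[(a)] $\int_I(e-K)_+\le Ct^{-1}\log(2+\|u\|_\infty+\|v\|_\infty)$ for every unit ball $I$;
\item[(b)] $e(x)\le K$ whenever $\kappa_u(x)\le t$.
\end{itemize}
\end{Lem}

\begin{Lem}\label{geo}
There are $N_0,t_0,C$, depending only on $s,d$, with the following property. Let $u\ge0$ be integrable, with $[u]_s\le1$, and let $t\ge t_0$. If $s\le2$, the set $\{\kappa_u>t\}$ is empty. If $s>2$, then
\[
\cN(\{\kappa_u>t\})\le C\,t^{1-1/\nu}\int u .
\]
\end{Lem}

These lemmas give the upper bound. All proofs are in Section \ref{proofs}.

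\begin{Theo}\label{upper}
Let $\gamma_n=(\log^2n/n)^\theta$. There is $C=C(\alpha,s,d,L,M)$ such that, for $n\ge C$, all $f\in\mathcal F$ and all $g\in\mathcal G$,
\begin{gather*}
\mathrm E|\widehat\D_\alpha-\D_\alpha(f,g)|\le C(\gamma_n^\alpha+n^{-1/2}),\\
\mathrm P\big(|\widehat\D_\alpha-\D_\alpha(f,g)|>B_n\big)\le3n^{-2},
\end{gather*}
where $B_n=C(\gamma_n^\alpha+\sqrt{\log n/n})$. If $g$ vanishes outside a ball of radius $R$, the same bounds hold for the choice $\gamma_n=(\log^2n/n)^{s/(s+d)}$, with $C$ depending also on $R$.
\end{Theo}

The rates in \cite{DNMD} are almost sure statements about one fixed pair $(f,g)$. A lower bound built on densities that change with $n$ would not limit such statements. We therefore use one reference and one prior for all sample sizes.

\begin{Theo}\label{lower}
For all $\alpha,s,d,L$ there are an open set $E\subset\R^d$ of measure one and a prior $\Pi$ on $\mathcal F$ with the following property. Let $g=\mathbf 1_E$, let $T_n$ be any sequence of estimators, and let $0<\eta_n\to0$. When $f$ is drawn from $\Pi$,
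\begin{equation}\label{low}
\frac{|T_n-\D_\alpha(f,g)|}{n^{-\alpha\theta}(\log n)^{-7}+\eta_nn^{-1/2}}\longrightarrow\infty\quad\text{in probability.}
\end{equation}
Consequently, for $\Pi$-almost every $f$, the upper limit of this ratio is almost surely infinite. Under $\Pi$ we have $f\le1$ and $\D_\alpha(f,g)\ge c_*$ for a constant $c_*>0$.
\end{Theo}

\begin{Coro}\label{minimax}
Let $\mathcal R_n=\sup_{g\in\mathcal G}\inf_{T_n}\sup_{f\in\mathcal F}\mathrm E|T_n-\D^T_\alpha(f,g)|$. There are $c,C>0$ such that, for large $n$,
\[
c\big(n^{-\alpha\theta}(\log n)^{-7}+n^{-1/2}\big)\le\mathcal R_n\le C\big(n^{-\alpha\theta}\log^2n+n^{-1/2}\big).
\]
The same holds for $\D^R_\alpha$ if $f$ is restricted by $\D_\alpha(f,g)\ge c_*$. In particular, $\mathcal R_n=O(n^{-1/2})$ for some $s$ if and only if $\alpha>2/3$ when $d=1$, and if and only if $\alpha>3/4$ when $d\ge2$.
\end{Coro}

For Lipschitz densities, the exponent $\alpha/(d+2)$ of \cite{DNMD} thus improves to $\alpha/(d+1)$ and no further. For the Hellinger divergence, the exponent stays below $3/8$ on the line and below $1/3$ in higher dimension, however large $s$ is. By the last part of Theorem \ref{upper}, exponents arbitrarily close to $1/2$ are attainable for large $s$ when $g$ is uniform on the unit cube. That reference has the same distribution function as $\mathbf 1_E$, so no condition on the integrals of powers of $g$ can tell the two apart.

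Some loss remains even when $g$ is as smooth as $f$.

\begin{Theo}\label{smooth}
Let $s>2$. There are an infinitely differentiable $g\in\mathcal F$ with $\int g^{1-\alpha}<\infty$, a prior on $\mathcal F$ and a number $\theta'<s/(s+d)$, such that \eqref{low} holds with $\theta'$ in place of $\theta$.
\end{Theo}

We close with the certainty intervals considered in \cite{DNMD}.

\begin{Coro}\label{intervals}
For every $f\in\mathcal F$ and $g\in\mathcal G$, almost surely, the interval $[\widehat\D_\alpha-B_n,\widehat\D_\alpha+B_n]$ contains $\D_\alpha(f,g)$ for all large $n$. Conversely, let $g=\mathbf 1_E$, and take any sequence of intervals of deterministic length $O(n^{-\alpha\theta}(\log n)^{-7})$. Then there is $f\in\mathcal F$ for which, almost surely, infinitely many of them miss $\D_\alpha(f,g)$.
\end{Coro}

\section{Concluding remarks and future works}

Under (\textbf{F.1}) and (\textbf{G.1}), the optimal polynomial rate is determined by \eqref{theta}. For $s>2$, the least favourable densities of our construction vanish quadratically at isolated points when $d=1$, and along sets of codimension two when $d\ge2$. Lemma \ref{geo} shows that zeros of higher order or higher codimension cannot change the exponent.

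The exact power of $\log n$ remains open, as does the exact exponent for smooth references, where Theorem \ref{smooth} gives only a lower bound. Our estimator uses $s$ and $L$, and we make no claim about its computational cost. An adaptive and computable estimator with the same exponent would be of interest.

\section{Proofs of main results}\label{proofs}

The letters $c,C$ denote positive constants that may change from line to line. In the proofs of the lemmas they depend only on the smoothness and the dimension. We use Vitali's covering lemma: any family of balls with bounded radii has a countable disjoint subfamily whose fivefold dilates cover its union.

\medskip\noindent\textbf{Proof of Lemma \ref{stab}.}
(a) Let $P_u,P_v$ be the Taylor polynomials of degree $\ell$ at the centre of $I$. They differ from $u,v$ by at most $1$ on $I$. Put $Q=P_v-P_u$ and $R=P_v+2$. Where $|Q|\le4$, we have $e\le|u-v|\le6$. Where $Q>4$, we have
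\[
Q/2\le v-u\le3Q/2,\qquad v\le R\le3v,\qquad Q\le2R.
\]
So $I\cap\{Q>4\}$ is covered by the sets
\[
S_i=\{x\in I:\ Q>4,\ 2^{-i}R<Q<2^{2-i}R\}\in\mathcal S,\qquad i\ge0.
\]
At most $C\log(2+\|v\|_\infty)$ of them are nonempty. On $S_i$ we have $v-u\asymp2^{-i}v$, hence $e\le(v-u)^2/v\le C4^{-i}v$. Therefore, for nonempty $S_i$,
\[
\frac1t\ge\frac{\big(\int_{S_i}(v-u)\big)^2}{4\int_{S_i}v}\ge c\,4^{-i}\int_{S_i}v\ge c\int_{S_i}e.
\]
Sum over $i$, and treat $\{Q<-4\}$ symmetrically.

(b) Choose a tube $W$ at $x$ such that $G=1+\sup_Wu$ satisfies $G\le2tr(1+u(x))$. Since $G\ge1+u(x)$, we also have $tr\ge1/2$. Let $Q$ be the Taylor polynomial of $v-u$ at $x$, so that $|Q-(v-u)|\le C$ on $W$. The function $(z,y')\mapsto Q(\pi(y')+rz,y')$ is a polynomial of bounded degree on $[-1,1]^d$. By equivalence of norms,
\[
|v(x)-u(x)|=|Q(x)|\le\frac C{|W|}\int_W|Q|,\qquad |W|=2^dr.
\]
Each of the two sets $S=W\cap\{\pm Q>0\}$ belongs to $\mathcal S$, so $|\int_S(v-u)|\le2\sqrt{G|W|/t}+1/t$. It follows that
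\[
|v(x)-u(x)|\le C\Big(1+\sqrt{\frac G{tr}}+\frac1{tr}\Big)\le C\sqrt{1+u(x)}.
\]
Since $e\le\min\{|v-u|,(v-u)^2/u\}$, this proves (b).\qed

\medskip
For Lemma \ref{geo} we need the local structure of a nonnegative function near a valley. Parts (i)--(iii) of the next lemma are a version of the dimension reduction of Fefferman and Phong \cite{FP}; see also \cite{Bony,KS}. We include the proof.

Let $2<q\le4$, and let $\phi\ge0$ on $\R^p$ satisfy $[\phi]_q\le\Lambda$. Put
\[
A(x)=|\nabla^2\phi(x)|,\qquad m(x)=(A(x)/\Lambda)^{1/(q-2)},\qquad\sigma=\min(q-2,1).
\]
Odd terms cancel in the Taylor expansion of $\phi(x+y)+\phi(x-y)$. Hence
\begin{equation}\label{even}
0\le\phi(x+y)\le2\phi(x)+\nabla^2\phi(x)[y,y]+\Lambda|y|^q.
\end{equation}
Call $z$ a \emph{valley point} of $\phi$ if $\phi(z)\le A(z)$ and $m(z)\ge m_0$, where $m_0=m_0(p,q)$ is a large constant.

\begin{Lem}\label{valley}
There are $m_0$, $C$ and $0<c_2\le c_1$, depending only on $p,q$, with the following properties. Let $z$ be a valley point, $A=A(z)$ and $m=m(z)$. In suitable orthonormal coordinates centred at $z$, let $U=\{|y_1|<c_1m,\ |y'|<c_2m\}$.
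\begin{itemize}
\item[(i)] On $U$, $A/2\le\partial_1^2\phi\le|\nabla^2\phi|\le2A$, and
\[
|\nabla^2\phi(y)-\nabla^2\phi(\tilde y)|\le CA(|y-\tilde y|/m)^\sigma.
\]
\item[(ii)] There is a $4$-Lipschitz function $\xi$, with $|\xi|\le c_1m/2$ and $\partial_1\phi(\xi(y'),y')=0$, such that on $U$
\[
\tfrac14A(y_1-\xi(y'))^2\le\phi(y)-\phi(\xi(y'),y')\le A(y_1-\xi(y'))^2.
\]
Every valley point $y\in U$ satisfies $|y_1-\xi(y')|\le3$.
\item[(iii)] If $p\ge2$, there is $\phi_1\ge0$ on $\R^{p-1}$, equal to $\phi(\xi(y'),y')$ for $|y'|\le c_2m/2$, with $[\phi_1]_q\le C\Lambda$ and $|\nabla^2\phi_1|\le CA$.
\end{itemize}
Moreover:
\begin{itemize}
\item[(iv)] If $Y$ is a set of valley points in a ball of radius $R$, and $\mu\le m(\cdot)\le R$ on $Y$, then $\cN(Y)\le CR^p/\mu$.
\end{itemize}
\end{Lem}

\noindent\textbf{Proof.}
The function $\Phi(y)=\phi(z+my)/(Am^2)$ satisfies $[\Phi]_q\le1$, $|\nabla^2\Phi(0)|=1$ and $\Phi(0)\le m^{-2}$. By \eqref{even}, $0\le\Phi\le4$ on the unit ball. So its Taylor polynomial is bounded there, and its full H\"older norm of order $q$ on that ball is at most $C$. Also $0\le\Phi\le4m^{-2}$ on $B(0,1/m)$, which gives $|\nabla\Phi(0)|\le C/m$.

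If $-1$ were an eigenvalue of $\nabla^2\Phi(0)$, then \eqref{even} with $|y|=1/2$ would give $0\le2m^{-2}-1/4+2^{-q}$. This is false for large $m_0$. We may thus choose coordinates with $\partial_1^2\Phi(0)=1$, and (i) follows for small $c_1$.

We have $|\partial_1\Phi(0,y')|\le C/m+2c_2<c_1/4$ if $c_2$ is small and $m_0$ is large. Hence $\partial_1\Phi(\cdot,y')$ has a unique zero $\Xi(y')$ in $(-c_1/2,c_1/2)$. Put $\xi=m\Xi(\cdot/m)$. Implicit differentiation and (i) give $|\nabla\xi|\le4$, and the two-sided bound in (ii) follows from (i). At a valley point of $U$ we have $\phi\le2A$, so $(y_1-\xi(y'))^2\le8$.

By the implicit function theorem, $\Xi$ has bounded H\"older norm of order $q-1>1$. Since $\partial_1\Phi$ vanishes on the graph of $\Xi$, the gradient of $\Phi(\Xi(y'),y')$ equals $(\nabla_{y'}\Phi)(\Xi(y'),y')$. This gradient also has bounded norm of order $q-1$. Multiplying $\Phi(\Xi(y'),y')$ by a fixed cutoff and rescaling gives (iii).

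For (iv), choose $z_i\in Y$ such that the balls $B(z_i,c_2m(z_i))$ cover $Y$ and the concentric balls of one fifth the radius are disjoint. Then $\sum m(z_i)^p\le CR^p$. By (ii), $\cN(Y)\le C\sum m(z_i)^{p-1}\le CR^p/\mu$.\qed

\medskip\noindent\textbf{Proof of Lemma \ref{geo}.}
Write $\kappa=\kappa_u$. The cube $x+(-1,1)^d$ is a tube of width one. If $s\le2$, then $u(x+y)\le2u(x)+2|y|^s$, so this tube gives $\kappa\le2+2d$. Now let $s>2$, $q=\min(s,4)$ and $Z=\{\kappa>t\}$.

\smallskip\emph{Step 1: localization.}
Put $\lambda(x)=\max_{0\le i\le\ell}|\nabla^iu(x)|^{1/(s-i)}$. If $\lambda=\lambda(x)>0$, the function $y\mapsto u(x+\lambda y)/\lambda^s$ has seminorm at most one, and the largest of its derivatives at $0$ has norm one. Its H\"older norm of order $s$ on $B(0,7)$ is therefore at most $C$. Its mean on $B(0,\varrho)$, $\varrho\le1$, is at least $c\varrho^\ell-\varrho^s$. Taking $\varrho$ small gives
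\begin{equation}\label{mass}
\int_{B(x,\lambda(x))}u\ge c\,\lambda(x)^{s+d}.
\end{equation}
This argument is valid for all $s>0$. It shows that $\lambda$ is bounded, and that the densities in $\mathcal F$ are uniformly bounded.

For $x\in Z$, the cube gives $t\le C(1+\lambda(x)^s)$. So $\lambda(x)$ is as large as we wish if $t_0$ is large. Define $b$ by $b^{s-2}=t^{2/k}$, and note that $b^{s+k}=t^{1/\nu-1}$. By Vitali's lemma and \eqref{mass}, it suffices to prove that, for $x_0\in Z$,
\begin{equation}\label{goal}
\cN(Z_0)\le Ca^{d+s}b^{-s-k},\qquad\text{where } a=\lambda(x_0),\quad Z_0=Z\cap B(x_0,5a).
\end{equation}
This is trivial if $a^s\ge b^{s+k}$, so assume $a^s<b^{s+k}$.

Let $\phi=u\,\chi((\cdot-x_0)/a)$, where $\chi\ge0$ is a fixed smooth function equal to one on $B(0,6)$ and supported in $B(0,7)$. Then $\phi=u$ on every tube at a point of $Z_0$. Moreover, for a suitable $\Lambda=Ca^{s-q}\ge1$,
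\[
[\phi]_q\le\Lambda,\qquad A(\cdot)\le Ca^{s-2},\qquad m(\cdot)\le Ca.
\]
The assumption $a^s<b^{s+k}$ gives
\begin{equation}\label{slack}
t^{2/k}/\Lambda\ge ca^\eta,\qquad \eta=q-\frac{(k+2)s}{s+k}>0.
\end{equation}
We shall prove that
\begin{equation}\label{goal2}
b\le Ca\qquad\text{and}\qquad\cN(Z_0)\le Ca^d\big(\Lambda/t^{2/k}\big)^{k/(q-2)}.
\end{equation}
The last bound equals $Ca^db^{-k}(a/b)^{k(s-q)/(q-2)}$. Since $k(s-q)/(q-2)\le s$, \eqref{goal2} implies \eqref{goal}.

\smallskip\emph{Step 2: $d=1$.}
For $x\in Z_0$, take $r^2=\min\{1,(1+\phi(x))/(A(x)+\Lambda)\}$. By \eqref{even}, $\kappa(x)\le3/r$. For $t>3$ this gives $t^2(1+\phi(x))<9(A(x)+\Lambda)$. By \eqref{slack},
\[
A(x)\ge t^2(1+\phi(x))/18.
\]
Thus $t^2\le Ca^{s-2}$, and $x$ is a valley point with $m(x)\ge c(t^2/\Lambda)^{1/(q-2)}$. Lemma \ref{valley}(iv) gives \eqref{goal2}.

\smallskip\emph{Step 3: $d\ge2$, construction of a tube.}
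For $x\in Z_0$, the cube and \eqref{even} give $t(1+\phi(x))\le C(\phi(x)+A(x)+\Lambda)$. By \eqref{slack}, $A(x)\ge ct(1+\phi(x))$. Hence $b\le Ca$, and $x$ is a valley point with $m(x)^{q-2}\ge ca^\eta$.

By Vitali's lemma, cover $Z_0$ by balls $B(z,c_2m(z)/4)$, $z\in Z_0$, with $\sum m(z)^d\le Ca^d$. Fix one of them, let $Y$ be its intersection with $Z_0$, and use the notation of Lemma \ref{valley} at $z$. It remains to show that
\begin{equation}\label{goal3}
\cN(Y)\le Cm^d(\Lambda/t)^{2/(q-2)}.
\end{equation}

Fix $x\in Y$, and let $I'=x'+(-1,1)^{d-1}$. Since $m$ is large, all points within a bounded distance of $x$ lie in $U\cap\{|y'|<c_2m/2\}$. We first approximate $\xi$ on $I'$ by a polynomial. Let $P$ be the Taylor polynomial of degree $\ell$ of $u$ at $x$, and define
\[
\pi_0=x_1,\qquad\pi_{i+1}(y')=\pi_i(y')-\frac{\partial_1P(\pi_i(y'),y')}{\partial_1^2\phi(x)},\qquad\delta_i=\sup_{I'}|\pi_i-\xi|.
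\]
By (ii), $\delta_0\le R_1:=3+4\sqrt d$. Within a bounded distance of $x$, we have $|\partial_1P-\partial_1\phi|\le C$, and $|\partial_1^2\phi/\partial_1^2\phi(x)-1|\le Cm^{-\sigma}$ by (i). Since $\partial_1\phi(\xi(y'),y')=0$, the mean value theorem shows that $\delta_i\le R_1$ implies
\[
\delta_{i+1}\le Cm^{-\sigma}\delta_i+C/A\le R_1.
\]
Consequently $\delta_i\le R_1m^{-i\sigma/2}+C/A$ for all $i$. We also have $A\le Ca^{s-2}\le Cm^{(s-2)(q-2)/\eta}$. So $\delta_J\le C/A$ for some $J=J(s,d)$. The degree of $\pi_J$ is at most $\ell^J$, and we set $N_0=\ell^J$. (If $d=1$ or $s\le2$, set $N_0=1$.)

Put $A_1=|\nabla^2\phi_1|$ and
\[
G=\phi(x)+A_1(x')+\Lambda,\qquad r=\min\{1,\sqrt{G/A}\}.
\]
Then $1\le G\le CA$, so $r\asymp\sqrt{G/A}$. The set
\[
W=\{y:\ y'\in I',\ |y_1-x_1-\pi_J(y')+\pi_J(x')|<r\}
\]
is a tube at $x$, because $|\pi_J(y')-\pi_J(x')|\le2R_1+4\sqrt d\le20d$. By (ii), $|x_1-\xi(x')|\le2\sqrt{G/A}$, and so $|y_1-\xi(y')|\le Cr$ on $W$. Applying \eqref{even} to $\phi_1$, and using $\phi_1(x')\le\phi(x)$, gives $\phi_1\le CG$ on $I'$. By (ii) again, $\phi\le CG$ on $W$. Since $\kappa(x)>t$, we conclude that
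\begin{equation}\label{two}
t^2(1+\phi(x))^2\le CA\big(\phi(x)+A_1(x')+\Lambda\big),\qquad x\in Y.
\end{equation}

\smallskip\emph{Step 4: $d\ge2$, counting.}
Put $\mu=(t^2/(A\Lambda))^{1/(q-2)}$. Then $m\mu=(t/\Lambda)^{2/(q-2)}$, so \eqref{goal3} reads $\cN(Y)\le Cm^{d-1}/\mu$. By (ii), $Y$ lies within distance $3$ of a Lipschitz graph. Hence $\cN(Y)\le C\cN(Y')$, where $Y'=\{x':x\in Y\}$.

If $\mu$ is bounded by a constant, the trivial bound $\cN(Y')\le Cm^{d-1}$ suffices. If $\mu$ exceeds a large constant, then \eqref{two} and $\phi(x)+\Lambda\le\Lambda(1+\phi(x))^2$ give
\[
A_1(x')\ge c\mu^{q-2}\Lambda(1+\phi(x))^2\ge\phi_1(x').
\]
So every $x'\in Y'$ is a valley point of $\phi_1$, relative to the constant $C\Lambda$ of (iii). Its scale $(A_1(x')/C\Lambda)^{1/(q-2)}$ lies between $c\mu$ and $Cm$. Lemma \ref{valley}(iv) in dimension $d-1$ gives $\cN(Y')\le Cm^{d-1}/\mu$. This proves \eqref{goal3} and the lemma.\qed

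\medskip\noindent\textbf{Proof of Theorem \ref{upper}.}
We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}. If $\mathbb S$ is the shatter function of $\mathcal S_0$ and $\mu$ is the law of $X_1$, then with probability at least $1-2\delta$, for all $S\in\mathcal S_0$,
\[
|\mu_n(S)-\mu(S)|\le2\sqrt{\max\{\mu_n(S),\mu(S)\}\,\frac{\log\mathbb S(2n_1)+\log(4/\delta)}{n_1}}.
\]
Each set in $\mathcal S$ is an intersection of $N$ half-spaces in the monomials of degree at most $N$, so $\mathbb S$ grows polynomially. By the definition of $\widehat f$ and the triangle inequality, with probability at least $1-n^{-2}$,
\begin{equation}\label{event}
\Delta(f,\widehat f)^2\le C_0\log n/n.
\end{equation}
Condition on a first half-sample for which \eqref{event} holds. Write $\gamma=\gamma_n$ and $e_n=(\sqrt f-\widehat f^{\,1/2})^2$. We claim that
\begin{equation}\label{excess}
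\int_{\{g>0\}}(e_n-K\gamma)_+\le C\gamma.
\end{equation}

Let $h=(\gamma/L)^{1/s}$, $u=f(h\,\cdot)/\gamma$ and $v=\widehat f(h\,\cdot)/\gamma$. Since $\mathcal S$ is invariant under dilations, Lemma \ref{stab} applies with
\[
t=\frac{n\gamma h^d}{C_0\log n}\asymp\gamma^{-\nu}\log n.
\]
Also $\int u=1/(\gamma h^d)$ and $\log(2+\|u\|_\infty+\|v\|_\infty)\le C\log n$. If $s\le2$, Lemmas \ref{stab}(b) and \ref{geo} show that the integrand in \eqref{excess} vanishes for large $n$. If $s>2$, they show, together with Lemma \ref{stab}(a), that the integral is at most
\[
C\gamma h^d\cdot t^{1-1/\nu}\int u\cdot t^{-1}\log n=Ct^{-1/\nu}\log n\le C\gamma,
\]
because $\nu<1$.

If $g$ vanishes outside a ball and $\gamma=(\log^2n/n)^{s/(s+d)}$, then $t\asymp\log n$. The rescaled ball is covered by $Ch^{-d}$ unit balls, so Lemma \ref{stab}(a) alone gives \eqref{excess}. The rest of the proof is the same in both cases.

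For $z\ge0$ we have
\[
0\le\alpha z+1-\alpha-z^\alpha\le(\sqrt z-1)^2.
\]
Indeed, the middle expression and its analogue for $1-\alpha$ are nonnegative, and their sum is $1+z-z^\alpha-z^{1-\alpha}\le(\sqrt z-1)^2$. Taking $z=f/\widetilde f$, we see that the conditional bias of \eqref{est} lies between $0$ and
\[
\beta:=\int\psi\,(\sqrt f-\widetilde f^{\,1/2})^2\le2\int\psi\,\big(e_n+\gamma(1+g)\big).
\]
Now $\psi\le\gamma^{\alpha-1}\min(1,g^{1-\alpha})$, so $\int\psi(1+g)\le\gamma^{\alpha-1}(M+1)$. With \eqref{excess}, this gives $\beta\le C\gamma^\alpha$.

For the variance, we have
\[
\int\psi^2f\le2\int g^{2-2\alpha}\widetilde f^{\,2\alpha-1}+2\gamma^{\alpha-1}\beta.
\]
If $\alpha\le1/2$, the first integrand on the right is at most $\gamma^{2\alpha-1}g$. If $\alpha>1/2$, it is at most $g^{2-2\alpha}\widehat f^{\,2\alpha-1}+\gamma^{2\alpha-1}(g^{2-2\alpha}+g)$. In that case H\"older's inequality and $\int g^{2-2\alpha}\le M+1$ bound its integral by $C$. In both cases,
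\[
\int\psi^2f\le C(1+\gamma^{2\alpha-1}),\qquad\|\psi\|_\infty\le\gamma^{\alpha-1}.
\]
Since $\gamma\ge\log n/n$, the conditional standard deviation of \eqref{est} is at most $C(n^{-1/2}+\gamma^\alpha)$. By Bernstein's inequality, its deviation from its conditional mean exceeds $C(\sqrt{\log n/n}+\gamma^\alpha)$ with probability at most $2n^{-2}$. Projection onto $[0,1]$ does not increase the error, and bounds it by one when \eqref{event} fails.\qed

\medskip\noindent\textbf{Proof of Theorem \ref{lower}.}
We use priors with matching moments, as in \cite{LNS,JVHW,WY,HJWW}, and place them at the bottom of quadratic valleys. One block of valleys is reserved for each dyadic sample size. Combining all sample sizes in one prior is the usual route to lower bounds for a fixed distribution; see, for example, \cite{AK}.

\smallskip\emph{Step 1: the densities.}
Write $x=(\bar x,\check x)\in\R^k\times\R^{d-k}$. Fix smooth functions $F$ and $w$ as follows.
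\begin{itemize}
\item $F\ge0$ has compact support in $(-2,2)^d$, and $F(x)=|\bar x|^2$ on $[-1,1]^d$.
\item $w$ has compact support in $(-1,1)^d$, with $\int w=0$ and $|w|\le1/8$. It equals a constant $c_w>0$ on $[-1/4,1/4]^d$, and $w\ge0$ where $|\bar x|\le1/2$.
\end{itemize}
Let $\zeta=2/(k+2)$ if $s>2$, and $\zeta=0$ otherwise. Let $c_0$ be small and $j_0$ large. For $j\ge j_0$, put
\[
h=(j2^j)^{-\theta/s},\qquad\lambda=h^{1-\zeta},\qquad r=h^{1+\zeta(s-2)/2},\qquad\varepsilon=c_0h^s,
\]
suppressing the index $j$. Then $r\le h\le\lambda$, and
\begin{equation}\label{ids}
\lambda^{s-2}r^2=h^s,\qquad h^{s+d-k}r^k=\frac1{j2^j},\qquad\frac{\lambda^{s+k}}{r^{k}}=h^{s(1-\zeta(k+2)/2)}\le1.
\end{equation}

Block $j$ consists of $U_j=\lceil j^{-2}r^{-k}\lambda^{k-d}\rceil$ translates of $c_0\lambda^sF(\cdot/\lambda)$. All supports, in all blocks, are placed at mutual distance at least one. By \eqref{ids}, block $j$ has mass at most $Cc_0j^{-2}$. So the total mass $\mathfrak m$ of the blocks is at most $1/2$.

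In the central cube of side $2\lambda$ of each translate, choose $\lfloor\lambda/h\rfloor^{d-k}$ disjoint open cubes of side $2h$ centred on $\{\bar x=0\}$. Call them \emph{cells}. The number $V_j\asymp j^{-2}r^{-k}h^{k-d}$ of cells in block $j$ satisfies $\log V_j\asymp j$. To each cell attach a parameter $\vartheta\in[0,1]$, and add $\varepsilon\vartheta w(\cdot/h)$ there. In coordinates centred at the cell,
\begin{equation}\label{cell}
f(x)=\varepsilon\big(|\bar x|^2/r^2+\vartheta w(x/h)\big)\ge\varepsilon|\bar x|^2/(2r^2).
\end{equation}
The inequality holds because $|\bar x|^2/r^2\ge1/4$ where $w(x/h)<0$. The mass of the cell does not depend on $\vartheta$.

Choose smooth compactly supported densities $F_1,F_2\le1$ with $[F_i]_s\le L/2$, such that $\{F_1>0\}$ contains a ball of volume one. Their supports are taken disjoint from each other and from the blocks. Complete $f$ by adding
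\[
(1-\mathfrak m)\big(\omega_0F_1+(1-\omega_0)F_2\big),\qquad\omega_0\in[1/4,3/4].
\]
The blocks are the sum of two families of disjointly supported bumps, each bump having seminorm at most $Cc_0$. So $f\in\mathcal F$ and $f\le1$ if $c_0$ is small.

\smallskip\emph{Step 2: the reference and the prior.}
Bernstein's theorem \cite{Be}, applied to $|x|^{2\alpha}$ on $[-1,1]$, states that the error of best uniform approximation of $\vartheta^\alpha$ on $[0,1]$ by polynomials of degree $j$ is at least $c_\alpha j^{-2\alpha}$. By duality, there are probability measures $\Pi_j^0,\Pi_j^1$ on $[0,1]$ with the same first $j$ moments and
\[
\int\vartheta^\alpha\,d(\Pi_j^1-\Pi_j^0)\ge2c_\alpha j^{-2\alpha}.
\]

The \emph{core} of a cell is the set $\Gamma=\{|\bar x|<c_3r/j,\ |\check x|_\infty<h/4\}$, for a small constant $c_3$. The cores of block $j$ have total volume $V_j|\Gamma|\asymp j^{-2-k}$. For large $j_0$, all the cores together have volume at most $1/2$. Let $E$ be their union with an open ball in $\{F_1>0\}$, chosen so that $|E|=1$. For $g=\mathbf 1_E$,
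\[
\D_\alpha(f,g)=c_4\omega_0^\alpha+\sum_{j\ge j_0}D_j\ge c_*>0,
\]
where $c_4>0$ is a constant and $D_j$ is the integral of $f^\alpha$ over the cores of block $j$.

The prior is defined as follows. Draw $\omega_0$ uniformly on $[1/4,3/4]$ and each $\omega_j$, $j\ge j_0$, uniformly on $[0,1]$, all independently. Given these, draw the parameters of the cells independently, those of block $j$ from $(1-\omega_j)\Pi_j^0+\omega_j\Pi_j^1$.

On a core, \eqref{cell} gives $|f^\alpha-(\varepsilon c_w\vartheta)^\alpha|\le(\varepsilon c_3^2j^{-2})^\alpha$. If $c_3$ is small enough, it follows that
\begin{equation}\label{sep}
\mathrm E(D_j\mid\omega_j)=d_j+\omega_j\delta_j,\qquad\delta_j\ge c\,\varepsilon^\alpha j^{-2\alpha-2-k},
\end{equation}
for constants $d_j,\delta_j$. Moreover,
\begin{equation}\label{var}
\mathrm{Var}(D_j\mid\omega_j)\le C\varepsilon^{2\alpha}/V_j=o(\delta_j^2).
\end{equation}

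\smallskip\emph{Step 3: the data carry almost no information on $\omega_j$.}
Given $n$, take $j=\lceil\log_2n\rceil$, and condition on all parameters outside block $j$. Let $f_*$ be the density obtained when every $\vartheta$ in block $j$ equals one. On a cell $I$ of that block,
\[
f=f_*\big(1+(\vartheta-1)\rho\big),\qquad\rho=\varepsilon w(\cdot/h)/f_*,\qquad\int_I\rho f_*=0.
\]
By \eqref{cell}, $f_*\ge\varepsilon\max\{|w(x/h)|,\ |\bar x|^2/(2r^2)\}$. Since $k\le2$,
\[
\tau:=\int_I\rho^2f_*\le\varepsilon\int_I\min\Big(1,\frac{r^2}{|\bar x|^2}\Big)dx\le C\varepsilon r^kh^{d-k}\Big(1+\log\frac hr\Big).
\]
By \eqref{ids}, $\tau\le Cc_02^{-j}\le1/n$ for small $c_0$.

Record which observations fall in each cell of block $j$, together with the positions of all the others. The law of this record does not depend on the parameters of block $j$. Given the record and $\omega_j$, the groups of observations in different cells are independent.

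Suppose that a cell has mass $p$ and contains $n_I$ observations. Their joint density, relative to the product of the densities $f_*/p$, is
\[
\sum_{H\subset\{1,\dots,n_I\}}\mathrm E\big((\vartheta-1)^{|H|}\mid\omega_j\big)\prod_{i\in H}\rho(x_i).
\]
The products are orthogonal, with squared norms $(\tau/p)^{|H|}$. The coefficients with $|H|\le j$ do not depend on $\omega_j$, and the others vary by at most one. So the squared total variation distance between the laws of this group, for any two values of $\omega_j$, is at most $\sum_{l>j}\binom{n_I}l(\tau/p)^l$. As $\mathrm E\binom{n_I}l=\binom nlp^l$, its expectation is at most $\sum_{l>j}1/l!\le1/j!$. Summing over the cells, the laws of the whole sample for any two values of $\omega_j$ are at total variation distance at most $V_j/\sqrt{j!}$. This tends to zero.

\smallskip\emph{Step 4: conclusion.}
Suppose that $\omega$ is uniform on an interval $J$, and that the laws of the data given $\omega$ are within total variation distance $\epsilon$ of one another. Comparing each with one fixed law among them shows that every statistic $\widehat\omega$ satisfies
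\begin{equation}\label{guess}
\mathrm P(|\widehat\omega-\omega|\le y)\le2y/|J|+\epsilon.
\end{equation}
Given the parameters outside block $j$, the quantity $\widehat\omega=(T_n-(\D_\alpha-D_j)-d_j)/\delta_j$ is a statistic. By \eqref{sep} and \eqref{var},
\[
\widehat\omega-\omega_j=(T_n-\D_\alpha)/\delta_j+o_{\mathrm P}(1).
\]
Step 3 and \eqref{guess} therefore give $\mathrm P(|T_n-\D_\alpha|\le y_n)\to0$ whenever $y_n=o(\delta_j)$. Since $\alpha\theta+2\alpha+2+k<7$, this applies to every constant multiple of $n^{-\alpha\theta}(\log n)^{-7}$.

Next, divide $[1/4,3/4]$ into $\lceil\sqrt{n/\eta_n}\rceil$ equal intervals. Condition on the interval containing $\omega_0$ and on all other parameters. Within that interval, the $\chi^2$ divergence between two laws of one observation is at most $C\eta_n/n$. So the laws of the sample are within total variation distance $C\sqrt{\eta_n}$. The derivative of $\D_\alpha$ with respect to $\omega_0$ is bounded below. Hence \eqref{guess} gives $\mathrm P(|T_n-\D_\alpha|\le C'\eta_nn^{-1/2})=O(\sqrt{\eta_n})$ for every $C'$.

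This proves \eqref{low}. The convergence holds almost surely along a subsequence, and Fubini's theorem gives the assertion for $\Pi$-almost every $f$.\qed

\medskip\noindent\textbf{Proof of Corollary \ref{minimax}.}
The Tsallis divergence is an affine function of $\D_\alpha$, and $\mathbf 1_E\in\mathcal G$. So the bounds follow from Theorems \ref{upper} and \ref{lower}, since $\eta_n\to0$ is arbitrary. For the R\'enyi divergence, project the estimators onto the range of the target and use that the logarithm is bi-Lipschitz on $[c_*,1]$. Finally, $\theta$ increases strictly with $s$, with limit $3/4$ if $d=1$ and $2/3$ if $d\ge2$. The risk is $O(n^{-1/2})$ when $\alpha\theta>1/2$, and is not when $\alpha\theta<1/2$.\qed

\medskip\noindent\textbf{Proof of Theorem \ref{smooth}.}
We modify the construction of Theorem \ref{lower}. Choose
\[
0<\zeta<\frac{2\alpha}{k+2+(1-\alpha)(s-2)},\qquad\frac1{\theta'}=1+\frac ds+\frac{k\zeta(s-2)}{2s}.
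\]
Then $\theta'<s/(s+d)$, and \eqref{ids} remains valid when $h$ is defined with $\theta'$.

On each core of block $j$, let $g$ be a fixed smooth bump, rescaled to fit the core and to have height $g_j=c_5(r/j)^s$. The smallest width of a core is of order $r/j$. So for small $c_5$ the sum of these bumps has seminorm at most $L/2$. Take
\[
U_j=\lceil j^{-2}g_j^{\alpha-1}r^{-k}\lambda^{k-d}\rceil.
\]
The integral of $g^{1-\alpha}$ over the cores of block $j$ is again of order $j^{-2-k}$, and $\log V_j\asymp j$ still holds. By \eqref{ids}, the mass of $f$ in block $j$ is at most
\[
Cj^{s}\,h^{s\{\alpha-\zeta(k+2+(1-\alpha)(s-2))/2\}}.
\]
This decays exponentially in $j$, by the choice of $\zeta$. For large $j_0$, the blocks thus carry at most half of the mass of $f$ and of $g$. Complete $g$ to a density by adding a multiple of $F_1$. Then $g$ is smooth, $g\in\mathcal F$ and $\int g^{1-\alpha}<\infty$.

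Define $D_j$ as the integral of $f^\alpha g^{1-\alpha}$ over the cores of block $j$. The bounds \eqref{sep} and \eqref{var} follow as before, with $\int_\Gamma g^{1-\alpha}$ in place of $|\Gamma|$. Steps 3 and 4 are unchanged.\qed

\medskip\noindent\textbf{Proof of Corollary \ref{intervals}.}
The first assertion follows from Theorem \ref{upper} and the Borel--Cantelli lemma. For the second, apply Theorem \ref{lower} to the midpoints of the intervals.\qed

\end{document}
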